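# The Shadow Hamiltonian of the Generalized Leapfrog: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow manifold Hamiltonian Monte Carlo rests on a formula for the fourth-order shadow Hamiltonian of the generalized leapfrog integrator. We give a short, self-contained proof of this formula for every smooth Hamiltonian, separable or not. Viewed as a function of its step size, one leapfrog step is the exact flow of the mean of the energies at its two internal stages. Expanding this single scalar to second order and averaging over the step yields the shadow Hamiltonian. The argument uses only multivariable calculus, and no third derivative of the Hamiltonian is ever computed.

## 1 Introduction

Hamiltonian Monte Carlo (HMC) goes back to Duane et al. (1987), and its Riemannian version to Girolami & Calderhead (2011). Both lose proposals to the energy error of a numerical integrator. This loss can be reduced by targeting a *shadow Hamiltonian*, which the integrator conserves more accurately (Izaguirre & Hampton, 2004). The main theorem of van der Heide et al. (2021), their Theorem 1, gives the fourth-order shadow Hamiltonian of the implicit integrator used in the Riemannian case.

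Their proof expands the numerical and exact solutions to third order, extracts a modified vector field, and integrates that field to find its Hamiltonian. The formula is also accessible through classical backward error analysis, surveyed for this integrator by Hairer et al. (2003). One may use P-series and their trees (Hairer, 1994). One may find the modified Hamiltonians of two symplectic Euler half-steps and combine them by the Baker–Campbell–Hausdorff formula. The most direct of these routes expands a generating function to third order and matches it with the series solution of a Hamilton–Jacobi equation (Hairer et al., 2006, IX.3).

Our proof borrows two ideas. The first is to treat the step size as time, so that a symplectic integrator becomes the flow of a time-dependent Hamiltonian. McLachlan & Atela (1992) used this to measure accuracy, and Cosserat (2022) combines it with the Magnus series for backward error analysis. The second is that the step-size derivative of Lasagni's generating function for a symplectic Runge–Kutta method is a weighted sum of stage energies; see Sanz-Serna & Calvo (1994), and compare the discrete energy of Marsden & West (2001). We prove the instance we need directly.

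What we add is the observation that this stage energy is easy to expand. The leapfrog equations are explicit when read outwards from the stages, so the implicit equations are needed only to leading order. The resulting perturbation starts at order $h^2$, so a plain time average replaces the Magnus series or the Hamilton–Jacobi recursion.

**Contributions.** This note does the following.

I. We prove the fourth-order formula from one exact identity and one scalar expansion of second order, with no appeal to any theorem of backward error analysis. Both agreement with the shadow flow and conservation of the shadow energy are obtained.

II. For completeness, we also prove Theorem 2 of van der Heide et al. (2021), on shadow Hamiltonians of all even orders. That argument is classical, and no novelty is claimed for it.

## 2 Hamiltonian Monte Carlo

### 2.1 The Basic Setup

Write $z=(\theta,p)\in\mathbb R^d\times\mathbb R^d$. In HMC the joint target density is proportional to $e^{-H(z)}$. We assume only that $H$ is infinitely differentiable.

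The symbol $\mathcal O(h^m)$ denotes a term bounded by $C|h|^m$ for small $|h|$, uniformly for phase points in a compact set. If such a term is smooth in $(z,h)$, Taylor's theorem writes it as $h^m$ times a smooth function. Its gradient in $z$ is then also $\mathcal O(h^m)$.

### 2.2 Hamiltonian Dynamics

Let $\varphi_t^H$ be the local flow of

$$
\dot z=J\nabla H(z),\qquad J\nabla H=(\nabla_pH,\,-\nabla_\theta H).
$$

This flow conserves $H$. Over a short time, a small perturbation of a differential equation acts through its integral.

**Lemma 1.** *Suppose that $x(0)=y(0)$ and that, for $t$ between $0$ and $h$,*

$$
\dot x-\dot y=f(x)-f(y)+r(t),\qquad r(t)=\mathcal O(h^m),
$$

*where $f$ is Lipschitz, uniformly in $h$, on a set containing both curves. Then*

$$
x(h)-y(h)=\int_0^h r(t)\,dt+\mathcal O(h^{m+2}).
$$

*Proof.* Let $\epsilon=\max_t|x(t)-y(t)|$. Integration gives $\epsilon\le C|h|\epsilon+C|h|^{m+1}$, so $\epsilon=\mathcal O(h^{m+1})$. The integral of $f(x)-f(y)$ is therefore $\mathcal O(h^{m+2})$. ∎

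### 2.3 Symplectic Integrators

A *generalized leapfrog* step $\Phi_h$ takes $z_0=(\theta_0,p_0)$ to $z_1=(\theta_1,p_1)$ through a half-step momentum $q$. In terms of the *stages* $w_0=(\theta_0,q)$ and $w_1=(\theta_1,q)$, its equations are

$$
\begin{cases}
p_0=q+\frac h2\nabla_\theta H(w_0),\\[2pt]
p_1=q-\frac h2\nabla_\theta H(w_1),\\[2pt]
\theta_1-\theta_0=\frac h2\big[\nabla_pH(w_0)+\nabla_pH(w_1)\big].
\end{cases}
\tag{1}
$$

For small $|h|$, the implicit function theorem gives a unique solution $(q,\theta_1,p_1)$ near $(p_0,\theta_0,p_0)$, smooth in $(z_0,h)$. It satisfies $z_1=z_0+hJ\nabla H(z_0)+\mathcal O(h^2)$, so $\Phi_h=\varphi_h^H+\mathcal O(h^2)$.

Call a smooth family of maps $\Psi_h$ *reversible* if $\Psi_0=\mathrm{id}$ and $\Psi_{-h}\circ\Psi_h=\mathrm{id}$. The leapfrog is reversible, because (1) is unchanged on exchanging the indices $0,1$ and negating $h$. The next lemma is the usual reason why reversible methods have even order (Hairer et al., 2006, II.3).

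**Lemma 2.** *If two reversible families satisfy $\Phi_h=\Psi_h+\mathcal O(h^m)$ with $m\ge2$ even, then $\Phi_h=\Psi_h+\mathcal O(h^{m+1})$.*

*Proof.* Write $\Phi_h=\Psi_h+h^mY+\mathcal O(h^{m+1})$. Both families equal the identity at $h=0$, so

$$
\Phi_{-h}\circ\Phi_h=\Psi_{-h}\circ\Psi_h+\big(h^m+(-h)^m\big)Y+\mathcal O(h^{m+1}).
$$

Both compositions are the identity, and hence $Y=0$. ∎

In particular, the leapfrog satisfies $\Phi_h=\varphi_h^H+\mathcal O(h^3)$, and so

$$
H(z_1)=H(z_0)+\mathcal O(h^3).\tag{2}
$$

## 3 Shadow Hamiltonians

### 3.1 Fourth and Higher Orders

We will show that the curve $t\mapsto\Phi_t(z_0)$ follows a time-dependent Hamiltonian $H+3t^2F+\mathcal O(t^3)$, with $F$ as below. The mean of $3t^2$ over $[0,h]$ is $h^2$, which accounts for the result.

**Theorem 1** (van der Heide et al., 2021, Theorem 1). *For smooth $H:\mathbb R^d\times\mathbb R^d\to\mathbb R$, put $\mathcal H^{[4]}=H+h^2F$, where*

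$$
F=\frac1{12}\Big(\nabla_pH^\top\,\nabla_{\theta\theta}H\,\nabla_pH-\frac12\nabla_\theta H^\top\,\nabla_{pp}H\,\nabla_\theta H+\nabla_\theta H^\top\,\nabla_{\theta p}H\,\nabla_pH\Big)
\tag{3}
$$

*and $(\nabla_{\theta p}H)_{ij}=\partial^2H/\partial p^i\partial\theta^j$. Then the generalized leapfrog step satisfies*

$$
\Phi_h=\varphi_h^{\mathcal H^{[4]}}+\mathcal O(h^5),\qquad
\mathcal H^{[4]}\circ\Phi_h=\mathcal H^{[4]}+\mathcal O(h^5).
\tag{4}
$$

*For fixed $T$, the change in $\mathcal H^{[4]}$ over $L\le T/|h|$ steps is $\mathcal O(h^4)$, as long as the iterates stay in a fixed compact set.*

The first estimate in (4) is the stronger one. By Lemma 1, it determines $F$ up to an additive constant.

For higher orders, let $\omega$ be the canonical symplectic form on a cotangent bundle $T^*M$. A *reversible symplectic integrator* for $H$ is a reversible family with $\Phi_h^*\omega=\omega$ and $\Phi_h=\varphi_h^H+\mathcal O(h^2)$. Estimates between maps are read in charts.

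**Theorem 2** (van der Heide et al., 2021, Theorem 2). *Suppose that $M$ is a simply connected smooth manifold and that $\Phi_h$ is a reversible symplectic integrator for a smooth $H:T^*M\to\mathbb R$. There are smooth functions $F_1,F_2,\dots$ on $T^*M$ such that, for every $k\ge1$, the function $\mathcal H^{[2k]}=H+\sum_{j=1}^{k-1}h^{2j}F_j$ satisfies*

$$
\Phi_h=\varphi_h^{\mathcal H^{[2k]}}+\mathcal O(h^{2k+1}).
$$

*Hence $\mathcal H^{[2k]}$ changes by $\mathcal O(h^{2k})$ over bounded times, along iterates in a fixed compact set.*

Theorem 1 is proved next, and Theorem 2 in the supplementary material below.

### 3.2 Proof of Theorem 1

Since $z_0=\Phi_{-h}(z_1)$, the stages are smooth functions of $(z_1,h)$. We may therefore define the *mean stage energy* as a function of the endpoint:

$$
E_h(z_1):=\tfrac12\big[H(w_0)+H(w_1)\big].
$$

**Step 1: the leapfrog is the exact flow of $E_h$.** Regard $e=E_h(z_1)$ and $W=q\cdot(\theta_1-\theta_0)$ as functions of $(z_0,h)$. Let $\partial$ be the partial derivative in any one of these $2d+1$ variables. The chain rule and (1) give

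$$
\begin{aligned}
h\,\partial e&=(p_0-q)\cdot\partial\theta_0+(q-p_1)\cdot\partial\theta_1+(\theta_1-\theta_0)\cdot\partial q\\
&=p_0\cdot\partial\theta_0-p_1\cdot\partial\theta_1+\partial W.
\end{aligned}
$$

With a prime for the derivative in a coordinate of $z_0$, and a dot for the derivative in $h$, this reads

$$
he'=p_0\cdot\theta_0'-p_1\cdot\theta_1'+W',\qquad
h\dot e=-p_1\cdot\dot\theta_1+\dot W.
$$

Apply the dot to the first equation and the prime to the second, and subtract. All second derivatives cancel, leaving

$$
e'=\dot\theta_1\cdot p_1'-\dot p_1\cdot\theta_1'.
$$

On the other hand, $e'=\nabla E_h(z_1)\cdot z_1'$. The vectors $z_1'$ are the columns of the invertible matrix $D\Phi_h(z_0)$, so $\nabla E_h(z_1)=(-\dot p_1,\dot\theta_1)$. That is,

$$
\frac{d}{dh}\Phi_h(z_0)=J\nabla E_h\big(\Phi_h(z_0)\big).\tag{5}
$$

**Step 2: expand $E_h$.** Put

$$
u=\nabla_\theta H\cdot\nabla_pH,\qquad v=\nabla_\theta H^\top\,\nabla_{pp}H\,\nabla_\theta H.
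$$

By the product rule, (3) says that $3F=\frac14\nabla_pH\cdot\nabla_\theta u-\frac18v$.

By (1), each $z_i$ differs from $w_i$ only by the momentum shift $\pm\frac h2\nabla_\theta H(w_i)$. Taylor's theorem in $p$ gives

$$
\begin{aligned}
H(z_0)&=\big(H+\tfrac h2u+\tfrac{h^2}8v\big)(w_0)+\mathcal O(h^3),\\
H(z_1)&=\big(H-\tfrac h2u+\tfrac{h^2}8v\big)(w_1)+\mathcal O(h^3).
\end{aligned}
$$

Average these two lines, using (2) and $w_i=z_1+\mathcal O(h)$:

$$
H(z_1)=E_h(z_1)-\tfrac h4\big[u(w_1)-u(w_0)\big]+\tfrac{h^2}8v(z_1)+\mathcal O(h^3).
$$

The two stages differ only in position, by $h\nabla_pH(z_1)+\mathcal O(h^2)$. The bracket is therefore $h\,(\nabla_pH\cdot\nabla_\theta u)(z_1)+\mathcal O(h^2)$, and

$$
E_h=H+3h^2F+\mathcal O(h^3).\tag{6}
$$

**Step 3: average over the step.** Fix $h$. For $t$ between $0$ and $h$, set $x(t)=\Phi_t(z_0)$ and $y(t)=\varphi_t^{H+h^2F}(z_0)$. Both curves are $z_0+\mathcal O(h)$. By (5) and the gradient of (6), Lemma 1 applies with $f=J\nabla H$, $m=2$ and

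$$
r(t)=(3t^2-h^2)\,J\nabla F(z_0)+\mathcal O(h^3).
$$

Since $\int_0^h(3t^2-h^2)\,dt=0$, we obtain $\Phi_h=\varphi_h^{\mathcal H^{[4]}}+\mathcal O(h^4)$.

The family $h\mapsto\varphi_h^{\mathcal H^{[4]}}$ is reversible because $\mathcal H^{[4]}$ is even in $h$. Lemma 2 thus improves the error to $\mathcal O(h^5)$, which is the first estimate in (4). The second follows because $\mathcal H^{[4]}$ is conserved by its own flow. Summing it over at most $T/|h|$ steps gives the last assertion. ∎

## 4 Examples

Two cases allow the formula to be checked by hand. Neither is needed for the proof.

### 4.1 Separable Hamiltonians

For $H=U(\theta)+\frac12|p|^2$, the mixed term vanishes and

$$
\mathcal H^{[4]}=H+\frac{h^2}{12}\,p^\top\nabla^2U\,p-\frac{h^2}{24}\,|\nabla U|^2.
$$

This is the familiar shadow Hamiltonian of the explicit leapfrog.

### 4.2 Bilinear Hamiltonians

For $H=p^\top A\theta$, with $A$ a square matrix, only the mixed term survives, and $F=\frac1{12}p^\top A^3\theta$. Solving (1) gives

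$$
\theta_1=\big(I-\tfrac h2A\big)^{-1}\big(I+\tfrac h2A\big)\theta_0
=\exp\Big(hA+\frac{h^3}{12}A^3+\frac{h^5}{80}A^5+\cdots\Big)\theta_0.
$$

The flow of $\mathcal H^{[4]}$ reproduces exactly the first two terms of the exponent, so the first estimate in (4) is sharp. This example also fixes the index convention in (3). Transposing the mixed Hessian would replace $A^3$ by $AA^\top A$, which is wrong in general.

## 5 Conclusion

The correction in the fourth-order shadow Hamiltonian is, to leading order, one third of the excess of the mean stage energy over the endpoint energy. Its term in $\nabla_{pp}H$ comes from the two momentum shifts. The other two terms are a single directional derivative of $\nabla_\theta H\cdot\nabla_pH$ along the position shift. Seen this way, a non-separable Hamiltonian costs just one extra term in the product rule.

## Supplementary Material: Proof of Theorem 2

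We follow the standard induction (Benettin & Giorgilli, 1994; Reich, 1999; Hairer et al., 2006, IX.3). The case $k=1$ is Lemma 2.

Assume the estimate for $k$, and let $\Psi_h=\varphi_h^{\mathcal H^{[2k]}}$. In any chart,

$$
\Psi_h^{-1}\circ\Phi_h=\mathrm{id}+h^{2k+1}Y+\mathcal O(h^{2k+2}).
$$

By the chain rule, the leading coefficient $Y$ transforms as a vector field, so it is defined on all of $T^*M$.

The left side preserves $\omega$. Comparing coefficients of $h^{2k+1}$ in its pullback of $\omega$ gives $0=\mathcal L_Y\omega=d(\iota_Y\omega)$. The space $T^*M$ deformation retracts onto $M$, so it is simply connected and every closed one-form on it is exact. Thus $Y$ is the Hamiltonian vector field of a smooth function $F_k$.

Set $\mathcal H^{[2k+2]}=\mathcal H^{[2k]}+h^{2k}F_k$. Apply Lemma 1 in a chart, with $f$ the vector field of $\mathcal H^{[2k]}$ and $r(t)=h^{2k}Y(z_0)+\mathcal O(h^{2k+1})$. This gives

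$$
\varphi_h^{\mathcal H^{[2k+2]}}=\Psi_h+h^{2k+1}Y+\mathcal O(h^{2k+2})=\Phi_h+\mathcal O(h^{2k+2}).
$$

Since $\mathcal H^{[2k+2]}$ is even in $h$, the family on the left is reversible. Lemma 2 improves the error to $\mathcal O(h^{2k+3})$, which completes the induction. The conservation statement follows by summing over steps, as in Theorem 1. ∎
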